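# On the gap between event-triggered dead-beat control and the jump linear system driven by its own Markov chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the packetized dead-beat loop of Demirel, Gupta, Quevedo and Johansson, transmissions over an erasure link follow a Markov chain that is correlated with the noise. Replacing this chain by an independent copy gives a Markov jump linear system, the *twin* of the loop. We compare their quadratic costs for Gaussian noise and symmetric convex trigger sets. At delivery rate $r$, the loop costs at most $\kappa(r)\sim2\ln(1/r)$ times as much as its twin, and $\kappa(r)$ is best possible for every $r$. For nondegenerate noise, the factor is one for all trigger sets exactly when an explicit matrix is positive semidefinite. For single integrators of any dimension, a comparison with a scalar loop shows that the twin costs at most $5+O(r)$ times as much as the loop, and the loop at most $5/3+O(r)$ times as much as periodic control. Both constants are sharp as $r\to0$. If, in addition, the link is lossless and the state weight is the inverse noise covariance, the worst large-threshold ratio to periodic control in dimension $n$, without time-out, is exactly $(5n-4)/(3n)$.

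**Keywords:** Event-triggered control; Dead-beat control; Markov jump linear systems; Packet loss; Gaussian inequalities

## I. Introduction

A threshold rule affects a control loop in two ways. It ties the transmissions to the plant state, which is its purpose. It also makes them irregular, which is a side effect. A comparison with periodic control mixes the two.

The framework of Demirel et al. [1] allows them to be separated. There, a packetized dead-beat controller makes the traffic a Markov chain. The authors caution that the loop is nevertheless not a Markov jump linear system, and they compute its cost from truncated Gaussian moments. We ask: *how wrong would the jump linear model be?* That model has exactly the same traffic statistics as the loop, so the difference in cost is the value of looking at the state.

### A. Related Work

Åström and Bernhardsson [2] showed that level triggering of a scalar integrator costs one third as much as periodic control. For isotropic noise and a spherical threshold in dimension $n$, the ratio is $n/(n+2)$ [3], [4]. Meister and Allgöwer [5] and Meister et al. [6] proved that the maximum norm, which is the rule used in [1], loses to periodic control in high dimension. Their proofs trace the loss to the variance of the inter-event time. We know of no earlier sharp bound on this loss over all noise covariances and convex trigger sets.

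Other work designs the trigger so that a comparison holds [7]. Randomized triggers keep the conditional laws Gaussian [8], [9], and such triggers have been shown to improve on purely random scheduling [10]. These arguments do not apply to a fixed threshold.

Our general bounds combine the inequalities of Anderson [11], Khatri [12] and Šidák [13] with the notion of ageing from reliability theory [14]. For Brownian motion, the variance bound that we need follows quickly from Payne's gradient inequality [15], [16]. That argument does not cover a sampled process, which overshoots its threshold, or a time-out. Our discrete-time proof borrows three ideas: comparing gradients with a one-dimensional solution at equal heights [17], deducing a convex ordering from a comparison of fluctuations [18], and counting sign changes [19].

### B. Main contributions of the paper

The noise is Gaussian and the trigger set is symmetric and convex throughout. For general plants, we characterize when the loop never costs more than its twin (Theorem 8), and we find the exact worst-case ratio at each rate (Theorem 10).

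For $A=I$, we dominate the lossless chain of [1], in any dimension, by that of a single scalar loop (Theorem 3). This gives dimension-free bounds between the loop, its twin and periodic control that are sharp at low rates (Theorem 6). For lossless integrators with $Q=\Sigma_w^{-1}$, we also find the sharp low-rate constant in each dimension (Theorem 5).

### C. Outline of the paper

Section II defines the loop and its twin. Section III treats integrators and Section IV treats general plants. Section V revisits the examples of [1], and Section VI concludes. All proofs are in the Appendix.

### D. Notation

We write $Z$ for a standard normal variable or vector, and $\varphi$ and $\Phi$ for the scalar density and distribution function. We set $\mathcal Pf(x)=\mathbf Ef(x+Z)$ and $\mathbf E[Y;E]=\mathbf E[Y\mathbf 1_E]$. The spectral radius is $\lambda_{\max}$. The relation $Y\le_{\rm cx}Y'$ means that $\mathbf Eh(Y)\le\mathbf Eh(Y')$ for all convex $h$. "Symmetric" means invariant under $x\mapsto-x$.

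## II. Problem formulation

We use the model of [1], with a more general trigger set.

### A. Process model

The plant is
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_k\in\mathbb R^n,$$
where the $w_k\sim\mathcal N(0,\Sigma_w)$ are independent of each other and of $x_0$, and $\Sigma_w\succeq0$. A dead-beat gain $K$ is given, so that $A_c=A+BK$ satisfies $A_c^\nu=0$.

### B. Controller design and performance criterion

A packet sent in state $\xi$ contains the commands $KA_c^j\xi$, $0\le j<\nu$. The actuator applies them in order and then applies zero.

After a delivery, the controller is silent for $\nu-1$ steps. It then transmits as soon as $x_k\notin\mathcal C$, or after $T$ tests have passed without an event, where $1\le T<\infty$. The *trigger set* $\mathcal C$ is closed, convex and symmetric, with the origin in its interior. In [1] it is the cube $\{\|x\|_\infty\le\epsilon\}$.

For $Q\succeq0$, $Q_u\succ0$ and $\rho\ge0$, the cost is
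$$J=\lim_{N\to\infty}\frac1N\sum_{k<N}\big(x_k^\top Qx_k+\rho\,u_k^\top Q_uu_k\big).$$

### C. Communication channel

Packets are lost independently with probability $p\in[0,1)$, where $p\lambda_{\max}(A)^2<1$. After a loss, a fresh packet is sent at every step until one arrives.

### D. Discussion

Count time from a delivery. Let $X_0=0$ and $X_{k+1}=AX_k+w_k$, so that $X_k$ has covariance $G_k=\sum_{j<k}A^j\Sigma_wA^{j\top}$. The next attempt and the next delivery occur at
$$\tau=\min\{k\ge\nu:X_k\notin\mathcal C\}\wedge(\nu+T),\qquad L=\tau+D.$$
Here $\mathbf P(D=j)=(1-p)p^j$ for $j\ge0$, independently of $X$. Put $\mu=\mathbf E\tau$. The delivery rate is $r=1/\mathbf EL\in(0,1)$.

The *twin* has the same plant, gain and buffer, but is driven by a copy of the chain of [1] that is independent of the noise. Equivalently, its inter-delivery times are independent copies of $L$, independent of the noise. We denote its cost by $\widehat J$. Define
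$$R=\sum_{j<\nu}A_c^{j\top}(Q+\rho K^\top Q_uK)A_c^j,\qquad \Gamma=Q+A^\top RA-R.$$
Without noise, $\xi^\top R\xi$ is the cost of a dead-beat manoeuvre from $\xi$, and $\xi^\top\Gamma\xi$ is the price of postponing it by one step.

**Lemma 1.** We have
$$J=r\,\mathbf E\Big[X_L^\top RX_L+\sum_{k<L}X_k^\top QX_k\Big]=\operatorname{Tr}(R\Sigma_w)+r\sum_{k\ge0}\mathbf E[X_k^\top\Gamma X_k;L>k].\tag{1}$$
The same expressions give $\widehat J$ when $L$ is taken independent of $X$.

**Lemma 2.** Let $j,k\ge0$.

(a) The chain ages: $\mathbf E(L-k)_+\le\mathbf P(L>k)\,\mathbf EL$.

(b) For every linear functional $\ell$ and nondecreasing $h\ge0$,
$$\mathbf E[h(|\ell(X_k)|);L>j]\le\mathbf P(L>j)\,\mathbf Eh(|\ell(X_k)|).$$

## III. Event-triggered control of integrator systems

In this section $A=I$, $B$ is invertible, $K=-B^{-1}$ and $\nu=1$. Then $\Gamma=Q$. With $q=\operatorname{Tr}(Q\Sigma_w)$, Lemma 1 gives
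$$\widehat J=J_{\rm per}+\frac{qr}2\operatorname{Var}\tau,\qquad J_{\rm per}:=\operatorname{Tr}(R\Sigma_w)+\frac q2\big(r\,\mathbf E(\mu+D)^2-1\big).\tag{2}$$

For integer $\mu$, $J_{\rm per}$ is the cost of starting the attempts exactly $\mu$ steps after each delivery. When $p=0$, this is periodic control. For every $\mu$, it is a lower bound on the cost of any trigger time that has mean $\mu$ and is independent of the noise.

### A. Control over perfect channel

For $p=0$, the chain of [1] counts the steps since the last transmission. Its invariant distribution is $\pi_i=\mathbf P(\tau>i)/\mu$.

Let $\tau^*$ be the first time $k\ge1$ at which a scalar standard Gaussian random walk, started at zero, lies outside $[-a,a]$. Its mean increases continuously from $1$ to $\infty$ with $a$. Choose $a$ so that $\mathbf E\tau^*=\mu+1$, and put $\pi_i^*=\mathbf P(\tau^*>i)/(\mu+1)$.

**Theorem 3 (Communication pattern).** Let $A=I$. For all $n$, $\Sigma_w$, $\mathcal C$ and $T$, the distribution $\pi$ is stochastically dominated by $\pi^*$. Equivalently,
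$$\frac{\mathbf E(\tau-i)_+}{\mathbf E\tau}\le\frac{\mathbf E(\tau^*-i)_+}{\mathbf E\tau^*},\qquad i=0,1,2,\dots\tag{3}$$

Thus, up to one sample in the mean, no integrator loop has more irregular traffic than the scalar one.

**Corollary 4.** If $A=I$, then $\operatorname{Var}\tau\le\frac23\mu^2+24\mu$.

When the cost weights all noise directions equally, the worst case can be found in each dimension.

**Theorem 5 (Control performance at low rate).** Let $A=I$, $p=0$, $\Sigma_w\succ0$, $Q=\Sigma_w^{-1}$ and $\mathcal C=\epsilon\mathcal C_1$, with $\mathcal C_1$ bounded. Then
$$\vartheta:=\lim_{\epsilon\to\infty}\lim_{T\to\infty}\frac J{J_{\rm per}}\le\frac{5n-4}{3n}.$$
For every $n$, the right-hand side equals the supremum of $\vartheta$ over $\Sigma_w$ when $\mathcal C_1$ is the cube.

In this setting, no symmetric convex threshold in the plane loses to periodic control. Some do in every dimension $n\ge3$.

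### B. Control over lossy channel

The law of $\tau$ does not depend on $p$, so Corollary 4 applies to a lossy link as well.

**Theorem 6 (Control performance).** Let $A=I$. For all $n$, $\Sigma_w$, weights, $\mathcal C$, $T$ and $p$,
$$\tfrac13J_{\rm per}\le J\le\widehat J\le\min\big\{2,\tfrac53+24r\big\}J_{\rm per}.\tag{4}$$
In particular, $\widehat J\le(5+72r)J$.

There are lossless loops with a cube as trigger set and $r\to0$ along which $J/J_{\rm per}\to1/3$ and $\widehat J/J\to5$. There are others along which $J/J_{\rm per}\to5/3$ and $\widehat J/J\to1$.

**Remark 7.** The first inequality in (4) is a discrete-time form of the factor three in [2]. The constant $24$ is not optimized, and we have not determined whether the term $24r$ can be removed.

## IV. Event-triggered control of general linear systems

We now allow any $A$ and $\nu$. Perfect and lossy channels can be treated together.

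**Theorem 8 (When the threshold helps).**

(a) If $\Gamma\succeq0$, then for all $\mathcal C$, $T$ and admissible $p$,
$$J\le\widehat J\le\operatorname{Tr}(R\Sigma_w)+\sum_{j\ge0}(1-r)^{j+1}\operatorname{Tr}(\Gamma A^j\Sigma_wA^{j\top}).\tag{5}$$

(b) If $\Gamma\not\succeq0$ and $\Sigma_w\succ0$, then $J>\widehat J$ for some slab $\mathcal C$, with $T=1$ and $p=0$.

**Remark 9.** The condition $\Gamma\succeq0$ holds if $\nu=1$ and $\rho=0$, because then $\Gamma=A^\top QA$. It also holds whenever $K$ is linear-quadratic optimal, as one sees by taking $u=0$ in the Bellman equation for $R$. The series in (5) depends on the trigger only through $r$, and it converges if $(1-r)\lambda_{\max}(A)^2<1$.

A threshold can do harm because it starts the manoeuvre when the state is large, which may be when the manoeuvre is most expensive. To quantify this, let $z_r$ satisfy $\mathbf P(|Z|>z_r)=r$, and put
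$$\kappa(r)=\mathbf E[Z^2\mid|Z|>z_r]=1+\frac{2z_r\varphi(z_r)}r.$$
As $r\to0$, $\kappa(r)\sim2\ln(1/r)$.

**Theorem 10 (Worst-case control performance).** Every loop of Section II satisfies
$$J\le\kappa(r)\,\widehat J.$$
For each $r\in(0,1)$, the supremum of $J/\widehat J$ over loops with delivery rate $r$ equals $\kappa(r)$. For $r<1/2$, the supremum over loops with $\rho=0$ and $n=\nu=2$ is at least $\kappa(r/(1-r))$.

## V. Numerical Examples

### A. A first-order system

Take $x_{k+1}=\alpha x_k+u_k+w_k$ with noise variance $\sigma_w^2$. Let $Q=1$, $\rho=p=0$, $T=1$ and $\epsilon=z\sigma_w$. By (1),
$$J=\sigma_w^2\big(1+r\alpha^2\mathbf E[Z^2;|Z|\le z]\big),\qquad\widehat J=\sigma_w^2\big(1+r\alpha^2\mathbf P(|Z|\le z)\big).$$
The scalar plant of [1] has $\alpha=1.6$ and $\sigma_w^2=1.44$. For $z=1$ we get $r\approx0.594$, $J\approx1.88$ and $\widehat J\approx2.94$.

Letting $\alpha\to\infty$ and then $z\to0$ makes $\widehat J/J$ unbounded. Hence no constant can replace the factor five of Theorem 6 for general plants.

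### B. A second-order system

The second example of [1] has $Q=I$, $\rho=0$ and
$$A=\begin{bmatrix}2.2&-1.2\\1&0\end{bmatrix},\qquad B=\begin{bmatrix}0.8\\0.4\end{bmatrix},\qquad K=\begin{bmatrix}-\frac{19}8&-\frac34\end{bmatrix}.$$
This gives
$$R=\begin{bmatrix}1.0925&-0.555\\-0.555&4.33\end{bmatrix},\qquad\Gamma=\begin{bmatrix}7.0832&-1.6632\\-1.6632&-1.7568\end{bmatrix}.$$

The matrix $\Gamma$ is indefinite. By Remark 9, this dead-beat gain is therefore not the minimum-variance gain. By Theorem 8, some trigger set makes the loop worse than its twin. Theorem 10 limits the ratio to about $1.86$, $4.39$ and $8.45$ at $r=0.5$, $0.1$ and $0.01$, respectively.

## VI. Conclusions

We compared threshold-triggered dead-beat control with the jump linear system that has the same traffic. Looking at the state never raises the cost if postponing a dead-beat manoeuvre never pays. Otherwise it can raise the cost, by at most the sharp factor $\kappa(r)$. For single integrators at low rates, irregular traffic costs at most a factor $5/3$, and looking at the state gains at most a factor $5$, in every dimension. The corresponding constants for chains of integrators remain open.

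## VII. Appendix

We use three classical facts.

- **Anderson's inequality** [11]. If $Y$ is a centred Gaussian vector and $E$ is closed, convex and symmetric, then $\mathbf P(Y+ty\in E)$ is a nonincreasing function of $|t|$, for every $y$.
- **Gaussian isoperimetry** [20]. If $E_d$ is the open $d$-neighbourhood of a Borel set $E$, with $d>0$, then $\Phi^{-1}(\mathbf P(Z\in E_d))\ge\Phi^{-1}(\mathbf P(Z\in E))+d$.
- **The cut criterion** [21]. Suppose that $\mathbf EY=\mathbf EY'$, and that $\mathbf P(Y>t)-\mathbf P(Y'>t)$ is nonnegative for $t<t_0$ and nonpositive for $t>t_0$. Then $Y\le_{\rm cx}Y'$.

*Proof of Lemma 1:* After a delivery in state $\xi$, we have $x_k=A_c^k\xi+X_k$ for $0\le k\le L$. In particular $x_L=X_L$. Cross terms between $\xi$ and $X_k$ occur only for $k<\nu\le L$, and they have mean zero. The expected cost of a cycle is therefore the expectation in (1).

This expectation is finite. Indeed, $\{L\ge k\}\subset\{D\ge k-\nu-T\}$, $D$ is independent of $X$, and $p\lambda_{\max}(A)^2<1$. From the second cycle on, the cycle costs are stationary and 1-dependent, so the strong law gives the first equality.

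Since $w_k$ is independent of $(X_k,\mathbf 1_{\{L>k\}})$, telescoping gives
$$\mathbf E[X_L^\top RX_L]=\sum_{k\ge0}\mathbf E[X_k^\top(A^\top RA-R)X_k;L>k]+\operatorname{Tr}(R\Sigma_w)\,\mathbf EL.$$
This yields the second equality. Each step also holds for the twin. ∎

*Proof of Lemma 2:* (a) Condition on $w_0,\dots,w_{k-1}$, on the event $\{\tau>k\}$. Then $X_{k+j}=A^jX_k+X_j'$, where $X'$ is an independent copy of $X$. The event $\{\tau>k+i\}$ requires $i<\nu+T$ and $A^jX_k+X_j'\in\mathcal C$ for $\nu\le j\le i$. By Anderson's inequality, its conditional probability is at most $\mathbf P(\tau>i)$. Hence the conditional mean of $L-k$ is at most $\mathbf EL$.

On $\{\tau\le k<L\}$, the variable $L-k$ has the law of $1+D$, whose mean is also at most $\mathbf EL$.

(b) This is the argument of [12], [13]. Given $D$, the event $\{L>j\}$ is empty or is a closed symmetric convex set in finitely many noise variables. Write the noise vector as $\ell(X_k)v$ plus an independent centred Gaussian vector, with $v$ deterministic. By Anderson's inequality, $\mathbf P(L>j\mid\ell(X_k))$ is a nonincreasing function of $|\ell(X_k)|$. It is therefore nonpositively correlated with $h(|\ell(X_k)|)$. ∎

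*Proof of Theorem 3:* Replace $\mathcal C$ by its preimage under $\Sigma_w^{1/2}$, so that $X$ becomes a standard Gaussian walk. Let $\sigma=\min\{k\ge1:X_k\notin\mathcal C\}$, so that $\tau=\sigma\wedge(T+1)$. A subscript on $\mathbf E$ denotes the starting point. Put
$$v_j(x)=\mathbf E_x[\sigma\wedge j],\qquad f_j=v_j\mathbf 1_{\mathcal C}.$$
Then $v_1=1$ and $v_{j+1}=1+\mathcal Pf_j>1$. Anderson's inequality gives $v_j\le\mu$ for $j\le T+1$.

For the scalar walk, put $V(s)=\mathbf E_s\tau^*$ and $F=V\mathbf 1_{[-a,a]}$, so that $V=1+\mathcal PF$. By Anderson's inequality, $V$ and $F$ are nonincreasing functions of $|s|$. For $0<t<\mu+1$, let
$$y(t)=\sup\{s\ge0:F(s)>t\}\in(0,a].$$
The function $y$ is nonincreasing, and $V(y(t))=t$ whenever $y(t)<a$. Integrating over the level sets of $F$ gives
$$V'(s)=-2e^{-s^2/2}\int_0^{\mu+1}\varphi(y(t))\sinh(sy(t))\,dt.\tag{6}$$
Thus $V$ maps $(0,\infty)$ onto $(1,\mu+1)$, with $V'<0$.

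We also need a one-sided profile. Let $\widetilde F=\mu$ on $(-\infty,0]$ and $\widetilde F=\min\{\mu,F\}$ on $[0,\infty)$. Then
$$\widetilde V(s):=1+\mathcal P\widetilde F(s)=1+\int_0^\mu\Phi(y(t)-s)\,dt$$
is a decreasing bijection from $\mathbb R$ onto $(1,\mu+1)$.

**Step 1: comparison of the two profiles.** We claim:

(i) $\widetilde V(s)<V(s)$ for $s\ge0$.

(ii) If $s>0$ and $\widetilde V(c)=V(s)$, then $|\widetilde V'(c)|\le|V'(s)|$ and $\widetilde F(c+Z)\le_{\rm cx}F(s+Z)$.

Let $b=y(\mu)$. The function $g=\widetilde F-F$ is nonnegative to the left of $-b$ and nonpositive to the right. So, for $s\ge0$,
$$e^{s^2/2}\mathcal Pg(s)=\int g(z)e^{sz}\varphi(z)\,dz\le e^{-sb}\,\mathcal Pg(0)=e^{-sb}\big(\widetilde V(0)-\mu-1\big)<0.$$
This proves (i). It also shows that $c<s$ in (ii).

For (ii), take $g(z)=\widetilde F(z-s+c)-F(z)$. This is nonpositive for $|z|<b$ and nonnegative for $|z|>b$. Moreover, $\mathcal Pg(s)=0$ and $\mathcal Pg(0)=\widetilde V(c-s)-\mu-1<0$. Let $\lambda_0-\lambda_1z$ be the line that meets $e^{-sz}$ at $z=\pm b$, so that $\lambda_1>0$. By convexity of $e^{-sz}$,
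$$0\le\int(e^{-sz}-\lambda_0+\lambda_1z)\,g(z)\,\varphi(z-s)\,dz=e^{-s^2/2}\mathcal Pg(0)+\lambda_1(\mathcal Pg)'(s).$$
Hence $V'(s)<\widetilde V'(c)<0$.

Finally, for $0<t<\mu$,
$$\mathbf P(\widetilde F(c+Z)>t)=\Phi(y(t)-c)\ge\Phi(y(t)-s)\ge\mathbf P(F(s+Z)>t),$$
while the left-hand probability vanishes for $t\ge\mu$. The means agree, so the cut criterion completes (ii).

**Step 2: one step of the walk.** We prove by induction on $j\le T+1$ that:

(H1) If $|e|=1$ and $\mathcal C\subset\{e^\top x\le h\}$, then $f_j(x)\le\widetilde F(a-h+e^\top x)$ for all $x$.

(H2) If $0<t<t'<\mu$, $f_j(x)>t'$ and $|x'-x|<y(t)-y(t')$, then $f_j(x')>t$.

For $f_1=\mathbf 1_{\mathcal C}$, (H1) holds because $\widetilde F\ge1$ on $(-\infty,a]$. Statement (H2) is vacuous because $y=a$ on $(0,1]$.

Assume both statements for some $j\le T$. Define the smooth function $\psi_j>0$ by $V(\psi_j(x))=v_{j+1}(x)$. Fix $x$, and choose $c$ with $\widetilde V(c)=v_{j+1}(x)$. The functions
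$$\alpha(t)=\mathbf P(f_j(x+Z)>t),\qquad\beta(t)=\Phi(y(t)-c)$$
have equal integrals over $(0,\mu)$. By (H2) and Gaussian isoperimetry, $\Phi^{-1}(\alpha(t))-y(t)$ is nonincreasing. So $\alpha-\beta$ is first nonnegative and then nonpositive. The cut criterion and (ii) give
$$f_j(x+Z)\le_{\rm cx}\widetilde F(c+Z)\le_{\rm cx}F(\psi_j(x)+Z).\tag{7}$$

For a unit vector $e$, an event $E$ and any real $z$,
$$\mathbf E[e^\top Z;E]\le\mathbf E(e^\top Z+z)_+-z\mathbf P(E)=\varphi(z)-z\big(\mathbf P(E)-\Phi(z)\big).$$
Take $E=\{f_j(x+Z)>t\}$ and $z=y(t)-c$, and integrate over $t$. This gives
$$e^\top\nabla v_{j+1}(x)=\mathbf E[f_j(x+Z)\,e^\top Z]\le|\widetilde V'(c)|-\int_0^\mu(y(t)-c)(\alpha(t)-\beta(t))\,dt.$$
The last integral is nonnegative, because $y$ is nonincreasing and $\alpha-\beta$ has integral zero and the sign pattern above. By (ii), $|\nabla v_{j+1}|\le|V'(\psi_j)|$. That is, $\psi_j$ is 1-Lipschitz.

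To prove (H1) for $j+1$, let $x\in\mathcal C$ and $s=a-h+e^\top x\le a$. If $s\le0$, the bound $v_{j+1}\le\mu$ suffices. If $s>0$, then (H1) for $j$ and (i) give, in addition, $v_{j+1}(x)\le\widetilde V(s)\le V(s)=F(s)$.

To prove (H2) for $j+1$, take $x,x',t,t'$ as in its hypothesis. For every half-space $\{e^\top x\le h\}$ containing $\mathcal C$, (H1) gives $a-h+e^\top x\le y(t')$. Hence $e^\top x'<h-a+y(t)\le h$, and so $x'\in\mathcal C$. Next, $y(t')<a$, so $V(y(t'))=t'$ and $\psi_j(x)<y(t')$. Therefore $\psi_j(x')<y(t)$, and $f_{j+1}(x')=F(\psi_j(x'))>t$.

This completes the induction, so (7) holds for all $j\le T$.

**Step 3: convexity for the scalar walk.** Let $M_i(s)=\mathbf E_s(\tau^*-i)_+$. We claim that $M_i=\Lambda_i\circ V$ for a continuous, nondecreasing, convex function $\Lambda_i$ on $[0,\mu+1]$ with $\Lambda_i(0)=0$.

For $i=0$, take the identity. Given $\Lambda_i$, the Markov property yields $M_{i+1}=\mathcal P(\Lambda_i\circ F)$. As in (6), for $s>0$,
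$$\frac{M_{i+1}'(s)}{V'(s)}=\frac{\int\Lambda_i'(t)\,\varphi(y(t))\sinh(sy(t))\,dt}{\int\varphi(y(t))\sinh(sy(t))\,dt}.$$
For $s'>s$, the ratio $\sinh(s'y)/\sinh(sy)$ increases with $y$. Increasing $s$ thus shifts weight towards smaller $t$, where $\Lambda_i'$ is smaller. The quotient is therefore nonnegative and nonincreasing in $s$.

It follows that $M_{i+1}$ is a nondecreasing convex function of $V\in(1,\mu+1]$, and it tends to zero as $V\to1$. Extending this function by zero on $[0,1]$ gives $\Lambda_{i+1}$.

**Step 4: conclusion.** We show by induction on $i$ that
$$\mathbf E_x(\sigma\wedge j-i)_+\le\Lambda_i(v_j(x)),\qquad1\le j\le T+1.$$
The cases $i=0$ and $j=1$ are immediate. By the Markov property and (7),
$$\mathbf E_x\big(\sigma\wedge(j+1)-i-1\big)_+\le\mathbf E\Lambda_i(f_j(x+Z))\le\mathbf E\Lambda_i\big(F(\psi_j(x)+Z)\big)=\Lambda_{i+1}(v_{j+1}(x)).$$

Now take $x=0$ and $j=T+1$. Convexity gives
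$$\mathbf E(\tau-i)_+\le\Lambda_i(\mu)\le\frac\mu{\mu+1}\Lambda_i(\mu+1),$$
which is (3). ∎

*Proof of Corollary 4:* Put $\mu^*=\mu+1$. Summing (3) over $i\ge1$ gives $\mathbf E\tau^2/\mu\le\mathbf E\tau^{*2}/\mu^*$. It therefore suffices to prove
$$\mathbf E\tau^{*2}\le\tfrac53\mu^{*2}+22\mu^*.\tag{8}$$

Let $S$ be the scalar walk, and put $m(s)=s^2+F(s)$. On $[-a,a]$ we have $m=\mathcal Pm$ and, by Wald's identity, $m(s)=\mathbf E_sS_{\tau^*}^2$. In particular $m(0)=\mu^*$.

The martingale $S_k^4-6kS_k^2+3k^2$ and Jensen's inequality give $3\mathbf E\tau^{*2}\le6\mathbf E[\tau^*S_{\tau^*}^2]-\mu^{*2}$. Also $\mathbf E[\tau^*S_{\tau^*}^2]=\mathbf E\sum_{k<\tau^*}m(S_k)$. Hence
$$\mathbf E\tau^{*2}\le\tfrac53\mu^{*2}+2\Delta,\qquad\Delta=\mathbf E\sum_{k<\tau^*}\big(m(S_k)-m(0)\big).$$

The normal hazard rate is increasing, so the overshoot on leaving an interval is stochastically smaller than $|Z|$. With $\omega=2a+1$, it follows that $a^2\le m\le a^2+\omega$ on $[-a,a]$. Consequently $a^2\le\mu^*\le(a+1)^2$, and
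$$m(s)-m(s')\le\omega\quad\text{whenever }|s|\le|s'|.\tag{9}$$
For $a\le5$, we get $2\Delta\le2\omega\mu^*\le22\mu^*$. Assume from now on that $a>5$.

Let $0\le s<a$ and $0\le o<a-s$. Put $c=s+o/2$ and $l=a-c\ge(a-s)/2$. The odd function
$$d(t)=m(c-t)-m(c+t)-\omega t/l$$
is nonpositive for $t>l$, by (9). On $[0,l]$ it satisfies
$$d(t)=\int_0^\infty d(t')\big(\varphi(t-t')-\varphi(t+t')\big)\,dt'.$$
This kernel is nonnegative, and its mass on $[0,l]$ is bounded away from one. Hence $d\le0$ on $[0,l]$.

Taking $t=o/2$ gives $m(s)-m(s+o)\le\omega o/(a-s)$. By (9), this also holds for $o\ge a-s$. Stop the walk when it leaves $[-s,s]$, with overshoot $O$. Then $m(0)=\mathbf Em(s+O)$ and $\mathbf EO\le1$, so
$$m(s)-m(0)\le\omega\min\{1,1/(a-s)\}.$$

Let $N(l)$ be the expected number of times $k<\tau^*$ with $|S_k|\ge a-l$. Always $N(l)\le\mu^*\le(a+1)^2$. For $l\le a$, consider the convex function $\chi(s)=(|s|-a+l)_+^2$. It satisfies $\mathcal P\chi-\chi\ge\frac12\mathbf 1_{\{|s|\ge a-l\}}$, so $N(l)\le2\mathbf E\chi(S_{\tau^*})\le2(l+1)^2$. Therefore
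$$2\Delta\le2\omega\int_1^\infty\frac{N(l)}{l^2}\,dl\le2(2a+1)(3a+4\ln a+2)\le22a^2\le22\mu^*.$$
This proves (8). ∎

*Proof of Theorem 5:* Change coordinates so that $\Sigma_w=Q=I$. Let $W$ be a standard Brownian motion, $\sigma$ its exit time from $\mathcal C_1$, and $m=\mathbf E\sigma$.

Without time-out, $\tau/\epsilon^2$ has exponential tails, uniformly in $\epsilon\ge1$. Also, $W$ leaves a convex body immediately from any boundary point. Donsker's theorem therefore gives
$$\vartheta=\frac2{nm^2}\,\mathbf E\int_0^\sigma|W_t|^2dt,\qquad\lim_{\epsilon\to\infty}\lim_{T\to\infty}\frac{\widehat J}{J_{\rm per}}=\frac{\mathbf E\sigma^2}{m^2}.\tag{10}$$

For the slab $\{|x_1|\le1\}$, we have $m=1$ and $\mathbf E\sigma^2=5/3$. The first coordinate contributes $1/6$ to the expected integral, and each other coordinate contributes $5/6$. The resulting value of the first expression in (10) is $(5n-4)/(3n)$, which settles $n=1$.

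For sharpness, take the cube and $\Sigma_w=\operatorname{diag}(1,\delta^2,\dots,\delta^2)$ in the original coordinates. As $\delta\to0$, the transformed cubes increase to the slab, and monotone convergence applies.

For the upper bound, let $n\ge2$. Both $m$ and the expected integral are monotone in $\mathcal C_1$ and homogeneous under dilation, so we may assume that $\mathcal C_1$ is smooth. The function $v(x)=\mathbf E_x\sigma$ has Laplacian $-2$, vanishes on the boundary, and has maximum $v(0)=m$. On a smooth bounded convex domain, $\sqrt v$ is concave [22], and Payne's inequality [15], [16] states that
$$|\nabla v|^2\le4(m-v).\tag{11}$$

By (11), the convex set $\{v\ge v(x)\}$ contains the centred ball of radius $\sqrt{m-v(x)}$. Its supporting hyperplane at $x$ then gives
$$-x^\top\nabla v(x)\ge|\nabla v(x)|\sqrt{m-v(x)}\ge\tfrac12|\nabla v(x)|^2.\tag{12}$$

Itô's formula gives $\operatorname{Var}\sigma=\mathbf E\int_0^\sigma|\nabla v(W_t)|^2dt$. The Markov property gives $\mathbf E\int_0^\sigma v(W_t)\,dt=\frac12\mathbf E\sigma^2$. By (11), $\operatorname{Var}\sigma\le4m^2-2\mathbf E\sigma^2$, which means $\operatorname{Var}\sigma\le\frac23m^2$.

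Finally, apply Itô's formula to $|x|^2v(x)$, which vanishes at the origin and on the boundary. With (12),
$$\mathbf E\int_0^\sigma|W_t|^2dt=\frac n2\mathbf E\sigma^2+2\,\mathbf E\int_0^\sigma W_t^\top\nabla v(W_t)\,dt\le\frac n2m^2+\Big(\frac n2-1\Big)\operatorname{Var}\sigma\le\frac{5n-4}6m^2.$$
Substitution in (10) completes the proof. ∎

*Proof of Theorem 6:* Write $x^\top Qx$ as a sum of squares of linear functionals. Lemmas 1 and 2(b) then give $J\le\widehat J$.

Since $\operatorname{Tr}(R\Sigma_w)\ge q$, equation (2) gives $J_{\rm per}\ge q/(2r)$. Hence $\widehat J\le(1+r^2\operatorname{Var}\tau)J_{\rm per}$. Summing Lemma 2(a) over $k$, with $p=0$, shows that $\operatorname{Var}\tau\le\mu^2$. Together with Corollary 4 and $r\mu\le1$, this proves the last inequality in (4).

For the first inequality, let $Y_k$ be one of the linear functionals of $X_k$, with increment variance $s^2>0$. Telescoping gives
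$$\mathbf EY_L^4=\mathbf E\sum_{k<L}(6s^2Y_k^2+3s^4).$$
Wald's identity and Jensen's inequality, conditionally on $D$, give $\mathbf EY_L^4\ge s^4\,\mathbf E(\mu+D)^2$. Summing over the functionals,
$$J\ge\operatorname{Tr}(R\Sigma_w)+q\Big(\frac r6\mathbf E(\mu+D)^2-\frac12\Big)\ge\frac13J_{\rm per}.$$

For sharpness, let $p=\rho=0$. By (10), scalar loops give $J/J_{\rm per}\to1/3$ and $\widehat J/J_{\rm per}\to5/3$.

Next take the square, $\Sigma_w=\operatorname{diag}(1,\delta^2)$ and $Q=\operatorname{diag}(0,\delta^{-2})$. Fix $\epsilon$ and $T$, and let $\delta\to0$. Then $\tau$ converges almost surely to the trigger time of the first coordinate, which is independent of the second. So both $J$ and $\widehat J$ converge to the cost of the scalar twin. Now let $T\to\infty$ and then $\epsilon\to\infty$. ∎

*Proof of Theorem 8:* (a) The inequality $J\le\widehat J$ follows from Lemmas 1 and 2(b), on writing $x^\top\Gamma x$ as a sum of squares.

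Put $t_j=r\,\mathbf E(L-j)_+$, so that $t_0=1$. Lemma 2(a) gives
$$t_{j+1}=t_j-r\mathbf P(L>j)\le(1-r)t_j.$$
By Lemma 1, $\widehat J=\operatorname{Tr}(R\Sigma_w)+\sum_{j\ge0}t_{j+1}\operatorname{Tr}(\Gamma A^j\Sigma_wA^{j\top})$. This proves (5).

(b) Choose $v$ with $v^\top\Gamma v<0$ and $v^\top G_\nu^{-1}v=1$. Let $\mathcal C=\{|v^\top G_\nu^{-1}x|\le1\}$. The variable $Y=v^\top G_\nu^{-1}X_\nu$ is standard normal and independent of $X_\nu-Yv$. For $T=1$ and $p=0$, only the term $k=\nu$ of the last sum in (1) differs between the loop and its twin. Hence
$$J-\widehat J=r\,v^\top\Gamma v\;\mathbf E[Y^2-1;|Y|\le1]>0.$$
∎

*Proof of Theorem 10:* Fix a linear functional $\ell$. The sequence $g_k=\mathbf E\ell(X_k)^2$ is nondecreasing, with $g_0=0$. Put $\beta=\mathbf E(Z^2-z_r^2)_+$, so that $\kappa(r)=z_r^2+\beta/r$. By Lemma 2(b),
$$\begin{aligned}\mathbf E[\ell(X_k)^2;L=k]&\le z_r^2g_k\mathbf P(L=k)+\mathbf E\big[(\ell(X_k)^2-z_r^2g_k)_+;L\ge k\big]\\&\le g_k\big(z_r^2\,\mathbf P(L=k)+\beta\,\mathbf P(L\ge k)\big).\end{aligned}$$
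By Lemma 2(a),
$$\sum_{k\ge1}g_k\mathbf P(L\ge k)=\sum_{j\ge0}(g_{j+1}-g_j)\,\mathbf E(L-j)_+\le\frac1r\,\mathbf Eg_L.$$
Thus $\mathbf E\ell(X_L)^2\le\kappa(r)\,\mathbf Eg_L$, and $\mathbf Eg_L$ is the corresponding moment for the twin.

So the $R$-term in the first expression of (1) is at most $\kappa(r)$ times that of the twin. By Lemma 2(b), the $Q$-term is at most that of the twin. Since $\kappa(r)\ge1$, the bound follows.

For sharpness, take $x_{k+1}=\alpha x_k+u_k+w_k$ with $\alpha\ne0$, $\Sigma_w=\rho=Q_u=1$ and $Q=p=0$. Then $J/\widehat J=\mathbf EX_\tau^2/\mathbf EG_\tau$. Fix $T>1/r$. The mean $\mathbf E\tau$ is continuous in $(\alpha,\epsilon)$ and increases strictly from $1$ to $T+1$ with $\epsilon$. So there is a threshold with $\mathbf E\tau=1/r$, and it depends continuously on $\alpha$.

At $\alpha=0$, the $X_k$ with $k\ge1$ are independent standard normal variables. Therefore
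$$\lim_{\alpha\to0}\frac J{\widehat J}\ge\big(1-(1-h)^T\big)\kappa(h),\qquad\text{where }\sum_{k=0}^T(1-h)^k=\frac1r.$$
As $T\to\infty$, we have $h\to r$, and the lower bound tends to $\kappa(r)$.

For $\rho=0$, take $p=0$, the square as trigger set, and
$$A=\operatorname{diag}(\alpha,0),\quad B=[1\;\;1]^\top,\quad K=[-\alpha\;\;0],\quad\Sigma_w=\operatorname{diag}(1,0),\quad Q=\operatorname{diag}(0,1).$$
Then $\nu=2$ and $R=\operatorname{diag}(\alpha^2,1)$, and the second coordinate of $X$ vanishes. The previous computation applies to the first coordinate, with one additional silent step. The rate condition becomes $1+\sum_{k=0}^T(1-h)^k=1/r$, so $h\to r/(1-r)$. ∎
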